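# Embedding high-dimensional random geometric graphs into the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph whose $n$ vertices are hidden uniform points of the torus $\mathbb T^d$, joined when their $L_q$ distance is small, the embedding problem asks to place the vertices back in the torus. Bangachev and Bresler asked whether this can be done efficiently, with non-trivial accuracy on the distances, when $d$ is polynomial in $n$. We give a positive answer for every fixed $q\in[1,\infty]$. Let $p$ be the edge density, and ignore logarithmic factors. For finite $q$, a polynomial-time embedding achieves constant correlation with the true distances when $d\ll np$. It recovers both positions and distances with vanishing error when $d\ll\min\{np,\sqrt n\}$. For $q=\infty$, vanishing error is achieved in polynomial time when $d\ll\sqrt{np}$, and by exhaustive search when $d\ll np$. Finally, no estimator recovers the positions when $d\gg np$, and a low-degree lower bound matches the threshold $\sqrt{np}$ for $L_\infty$ graphs with random edge deletions.

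## 1 Introduction

Assigning coordinates to the vertices of a network, so that distances reflect the hidden features which produced the edges, is known as *latent position recovery*. Its high-dimensional theory is best developed on the sphere. There, edges depend on inner products, and the leading eigenvectors of the adjacency matrix give the positions up to a harmless rotation.

On the torus, each vertex carries $d$ angles, and eigenvectors no longer suffice. For finite $q$, the $d$ groups of angles share a single eigenvalue, and a generic rotation of its eigenspace destroys the torus. For $q=\infty$, the complement of the graph is an unlabeled union of $d$ one-dimensional graphs, and about $d^2$ eigenvalues are of leading order. In both cases the groups of angles have to be separated from one another.

**Notation.** We write $\mathbb T=\mathbb R/\mathbb Z$, $|t|$ for the distance from $t\in\mathbb T$ to $0$, and $\iota=\sqrt{-1}$. Constants $c,C>0$ depend only on $q$, and $n$ is large. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le b\log^Cn$, where $C$ does not depend on the large constants $C_0,C_1,C_2$ used below. A quantity is *negligible* if it is $n^{-\omega(1)}$. An event holds with overwhelming probability (*w.o.p.*) if its complement is negligible.

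The *order* of a frequency $k\in\mathbb Z^d$ is its number of nonzero entries. We identify a random vector $F$ with the operator $v\mapsto\langle v,F\rangle$ into $L^2$. Thus
$$\|F\|^2=\|\mathbb EFF^\top\|,\qquad \|F\otimes F'\|^2=\sup_{\|M\|_F=1}\mathbb E(F^\top MF')^2 .$$

**Paper outline.** Section 2 reviews the model and earlier work, and Section 3 summarizes the results. Sections 4 and 5 treat finite and infinite $q$. Section 6 gives lower bounds, and Section 7 concludes. The remaining proofs are in the appendices.

## 2 Random geometric graphs over $\mathbb T^d$

Let $x_1,\dots,x_n$ be independent and uniform in $\mathbb T^d$. Let $W$ be the indicator of the $L_q$ ball of volume $p$ centered at $0$.

> *Embedding into $(\mathbb T^d,L_q)$.*
> - **Input:** the adjacency matrix $A_{ij}=W(x_i-x_j)$, $i\ne j$.
> - **Goal:** points $\hat x_1,\dots,\hat x_n\in\mathbb T^d$ that reproduce the hidden distances.

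We assume $1/n\le p\le1/2$ and $n^{\delta_0}\le d\le n^2$ for a fixed $\delta_0>0$. The model parameters are known, and running times count real arithmetic operations.

**Detection and spectra.** Bangachev and Bresler [3] showed that signed 4-cycles distinguish the $L_\infty$ model from an Erdős–Rényi graph when $d\ll np$. They posed efficient embedding as an open problem [3, Section 8]. Baguley, Göbel, Pappik and Schiller [2] determined the size of the leading nontrivial eigenvalues. These stand out from the noise when $d\ll np$ for finite $q$, and when $d\ll\sqrt{np}$ for $q=\infty$. They also left the recovery of positions and distances open.

**Recovery in other models.** Spectral recovery for spherical and Gaussian positions is analyzed in [7, 12], and a rate-distortion lower bound appears in [13]. The reconstruction results of [5] concern fixed dimension. Unlabeled unions are separated in [1] for small-world graphs, and in [8] for dense random intersection graphs. The latter is closest to our $L_\infty$ case. It recovers overlapping cliques of size $\gg\sqrt{n\log n}$ at constant edge density, and shows a statistical-computational gap. We know of no earlier embedding guarantee for the model above.

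**Techniques.** We borrow several ideas.

- Estimating several groups of angles as the arguments of leading eigenvectors, with a Davis–Kahan analysis, is the method of Cucuringu and Tyagi [4]. Their guarantee needs distinct eigenvalues.
- The lifted null space that we use in place of distinct eigenvalues goes back to the constant modulus algorithm [18].
- We round by a Gaussian contraction with spectral truncation, as in [15].
- Path and star statistics with independent layers follow [9].
- The low-degree bound uses the framework of [16] and a dual certificate in the style of [11].

## 3 Torus embedding: setup & main results

Positions are identifiable only up to the isometries $\sigma$ generated by translations, reflections and permutations of the coordinates. We therefore set
$$\mathrm{Err}(\hat x)=\min_\sigma\frac1{nd}\sum_{i,\ell}|\hat x_{i\ell}-\sigma(x_i)_\ell| .$$
Random guessing gives $1/4-o(1)$.

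Distances concentrate, so their errors must be compared with their fluctuations. These have order $s_q=d^{1/q-1/2}$ for finite $q$, and $s_\infty=1/d$.

**Definition 1.** An embedding $\hat x$ is *consistent* if, with probability $1-o(1)$, we have $\mathrm{Err}(\hat x)=o(1)$ and all but $o(n^2)$ pairs satisfy
$$\big|\,\|\hat x_i-\hat x_j\|_q-\|x_i-x_j\|_q\big|=o(s_q).$$

### 3.1 Summary of contributions

Logarithmic factors are omitted in this list.

1. For finite $q$, we give a consistent polynomial-time embedding when $d\ll\min\{np,\sqrt n\}$, and one with constant correlation when $d\ll np$ (Theorem 1).
2. For $q=\infty$, we give a consistent embedding when $d\ll np$, and a polynomial-time one when $d\ll\sqrt{np}$ (Theorem 2).
3. We prove that $np$ is the statistical limit for positions, and that $\sqrt{np}$ is a low-degree barrier for $q=\infty$ under edge deletions (Theorem 3).

## 4 $L_q$ embedding: the case of finite $q$

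Let $h=W-p$, let $T$ be convolution with $h$, and put $\mu=\widehat W(e_1)$. The entries of
$$\phi(y)=\sqrt2\,(\cos2\pi y_\ell,\ \sin2\pi y_\ell)_{\ell\le d}\in\mathbb R^{2d}$$
are orthonormal eigenfunctions of $T$ with eigenvalue $\mu$. Let $P_\ell$ project $\mathbb R^{2d}$ onto its $\ell$-th coordinate plane.

For a symmetric matrix $M$, consider the quadratic form $\mathcal C(M)=\mathrm{Var}(\phi^\top M\phi)$. Write $M$ in $2\times2$ blocks, and let $M^\circ_{\ell\ell}$ be the traceless part of $M_{\ell\ell}$. By independence of the coordinates,
$$\mathcal C(M)=2\sum_{\ell\ne\ell'}\|M_{\ell\ell'}\|_F^2+\sum_\ell\|M^\circ_{\ell\ell}\|_F^2. \tag{1}$$
The kernel of $\mathcal C$ is therefore spanned by the $P_\ell$, and its other eigenvalues are at least $1$. Let $\Pi$ be the projector onto this kernel.

### 4.1 Spectral method

**Algorithm 1.** Take disjoint batches $V_1,\dots,V_4$ of $m=\lfloor n/\log n\rfloor$ vertices, and let $V^*$ be the remaining vertices.

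1. For $v\notin V_1$, let $a(v)=(A_{vu}-p)_{u\in V_1}/(\mu\sqrt m)$. Let $U$ hold the top $2d$ eigenvectors of $\frac1m\sum_{v\in V_2}a(v)a(v)^\top$. Put $\psi_0(v)=U^\top a(v)$, replaced by $0$ if its length exceeds $3\sqrt d$.
2. For $v\in V^*$, put $\psi(v)=\frac1{\mu m}\sum_{u\in V_3}(A_{vu}-p)\psi_0(u)$. Define $\psi'(v)$ likewise from $V_4$. *Retain* $v$ if both vectors have length at most $3\sqrt d$.
3. Let $\widehat{\mathcal C}(M)$ be the empirical variance of $\psi(v)^\top M\psi'(v)$ over the retained vertices. Let $\widehat\Pi$ project onto the $d$ lowest eigenvectors of $\widehat{\mathcal C}$.
4. Extract planes from $\widehat\Pi$ by Lemma 5. A plane with orthonormal basis $z,z'$ gives each retained $v$ the coordinate $\frac1{2\pi}\arg(\langle z,\psi(v)\rangle+\iota\langle z',\psi(v)\rangle)$. Set all missing entries to $0$.
5. Apply the correction of Lemma 6.

Once the batches are fixed, $a,\psi_0,\psi,\psi'$ depend on $v$ only through $x_v$. We regard them as functions on $\mathbb T^d$.

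### 4.2 Main result

**Theorem 1.** *For every $q\in[1,\infty)$ there is a constant $C_0$ such that the following hold.*

*(i) If $d\le\min\{np,\sqrt n\}/\log^{C_0}n$, then Algorithm 1 runs in polynomial time and is consistent.*

*(ii) If $d\le np/\log^{C_0}n$, then a polynomial-time embedding has the following property. For a uniformly random pair $\{i,j\}$, the variables $\|\hat x_i-\hat x_j\|_q^q$ and $\|x_i-x_j\|_q^q$, centered at $d\int_{\mathbb T}|t|^q$ and divided by $\sqrt d$, converge jointly to a Gaussian pair. Its correlation is positive and depends only on $q$.*

We note two consequences.

1. By Theorem 3, the range in (i) is optimal up to logarithms whenever $p\le n^{-1/2}$, even among inefficient estimators.
2. The correlation in (ii) does not decay as the graph becomes sparse. For $q=1$ it is about $0.61$.

### 4.3 Proof of Theorem 1

Lemmas 1–6 are proved in Appendix B. The first two describe the kernel $W$.

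**Lemma 1.** *We have $\mu\gtrsim p/\sqrt d$, and $|\widehat W(je_1)|\le\mu\min\{1-c,\,C/|j|\}$ for $|j|\ge2$. Frequencies of order at least two satisfy $|\widehat W(k)|\lesssim p/d$. Moreover, $W(t)\lesssim p\prod_\ell\omega(t_\ell)$ for a probability density $\omega\le1+\tilde O(d^{-1/2})$.*

**Lemma 2.** *Let $q\in[1,\infty]$ and $0\le f\le e^{\log^3n}$. Then $W*f\lesssim p\,(\int f+n^{-10})$ outside a set of negligible measure.*

Put $\varepsilon_0^2=d/(np)$ and $\varepsilon^2=\varepsilon_0^2+d^2/n$. By taking $C_0$ large, we make $\varepsilon_0$, and in case (i) also $\varepsilon$, smaller than any required power of $1/\log n$.

**Lemma 3.** *W.o.p., $\|\psi_0-O\phi\|\lesssim\varepsilon_0$ for some orthogonal matrix $O$.*

The later steps are equivariant under orthogonal maps, so we take $O=I$. The main difficulty is that the noise in $\psi$ has length about $\varepsilon_0\sqrt d$ and depends on the position. The next lemma shows that it still perturbs $\mathcal C$ very little.

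**Lemma 4.** *In case (i), w.o.p., $\|\psi-\phi\|\lesssim\varepsilon$, all but an $\tilde O(\varepsilon^2)$ fraction of $V^*$ is retained, and $\|\widehat{\mathcal C}-\mathcal C\|\lesssim\varepsilon$.*

**Lemma 5.** *Given a projector with $\|\widehat\Pi-\Pi\|\le\delta=o(1)$, a randomized polynomial-time procedure returns, w.o.p., at least $(1-C\delta)d$ planes. They are within $C\delta$ of distinct coordinate planes.*

Accurate positions do not by themselves give accurate distances, since small biases can add up over the $d$ coordinates. The last lemma removes this obstacle.

**Lemma 6.** *Let $d\le\sqrt n$, and suppose that $\mathrm{Err}(\hat x)=o(1)$ with probability $1-o(1)$. A randomized polynomial-time procedure turns $\hat x$ into a consistent embedding.*

*Proof of (i).* By (1), Lemma 4 and Davis–Kahan, Lemma 5 applies with $\delta\lesssim\varepsilon$. By Bernstein's inequality (Appendix A), the empirical second moment matrices of $\psi-\phi$ and $\phi$ over the retained vertices have norms $\tilde O(\varepsilon)$ and $O(1)$.

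Hence, for each returned plane, the complex numbers in Step 4 are within root mean square distance $\tilde O(\sqrt\varepsilon)$ of $\sqrt2e^{2\pi\iota(\pm x_{v\ell}+c_\ell)}$, for some sign and shift. The error in the argument is at most a constant times this distance. Adding the missing planes and vertices gives $\mathrm{Err}\le\tilde O(\sqrt\varepsilon)+2/\log n$. Lemma 6 finishes the proof. ∎

*Proof of (ii).* Run Step 1 only. Draw independent standard complex Gaussian vectors $g_1,\dots,g_d$, and set $\hat x_{v\ell}=\frac1{2\pi}\arg\langle g_\ell,\psi_0(v)\rangle$. Undefined entries are set to $0$.

A random pair avoids the batches with probability $1-o(1)$. For independent uniform $x,y$, Lemma 3 gives
$$\mathbb E\big(\langle\psi_0(x),\psi_0(y)\rangle-\langle\phi(x),\phi(y)\rangle\big)^2=o(d),\qquad \mathbb E|\psi_0-\phi|^2=o(d).$$
The cosine $r$ between $\psi_0(i)$ and $\psi_0(j)$ therefore satisfies $\sqrt d\,r=G+o_P(1)$, where $G=d^{-1/2}\sum_\ell\cos2\pi(x_{i\ell}-x_{j\ell})$.

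Given the positions, the differences $\hat x_{i\ell}-\hat x_{j\ell}$ are i.i.d. Expanding the bivariate complex Gaussian density in $r$ shows that their density is $1+\frac\pi2r\cos2\pi t+O(r^2)$. Let $c_1=-\int_{\mathbb T}|t|^q\cos2\pi t>0$. By the central limit theorem, the normalized estimated distance is $-\frac\pi2c_1G$ plus an asymptotically independent Gaussian. The normalized true distance and $G$ are asymptotically jointly Gaussian with covariance $-c_1$. The limiting covariance of the two distances is thus $\frac\pi2c_1^2>0$. ∎

## 5 $L_\infty$ embedding: disentangling $d$ circles

Here we also allow edge deletions. Each edge is kept independently with a known probability $\theta\in[1/2,1]$, so that $\theta=1$ is the original model.

Put $\lambda=1-p^{1/d}$ and $\rho=\lambda/(1-\lambda)$, and note that $c/d\le\lambda\le(\log n)/d$. Coordinate $\ell$ *blocks* a pair if their $\ell$-th angles are within $\lambda/2$ of being antipodal. Let $U$ be the uniform density on the arc of length $\lambda$ centered at $1/2$. Then
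$$W(t)=p\prod_\ell\big(1-\rho(U(t_\ell)-1)\big),\qquad |\widehat W(k)|\le p\rho^{s}\ \text{ for $k$ of order } s. \tag{2}$$
Define the *slab* $I(\ell,c)=\{y:|y_\ell-c|\le\lambda/4\}$, which we also identify with the vertices lying in it. No edge joins the opposite slabs $I(\ell,c)$ and $I(\ell,c+\frac12)$. We list candidate slabs, test them in pairs, and chain the survivors into circles.

### 5.1 Slab method

We set aside $O(\log^4n)$ batches of $m=\lfloor n/\log^6n\rfloor$ vertices. The remaining set $V^*$ has $N$ vertices. A *rule* accepts or rejects a vertex of $V^*$ by looking at its edges to the batches. Given the batches, the *profile* $f(y)$ of a rule is the probability that it accepts a vertex at $y$. Put
$$\zeta=\log^{-3}n,\qquad\kappa=\zeta^4,\qquad\eta=\log^{-C_1}n,$$
where $C_1$ is large.

**Exhaustive rules.** For every subset of $\lceil\log^2n/(p\eta)\rceil$ vertices of one batch, form the rule that accepts $v$ if it has no neighbor in that subset.

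**Star rules.** Give each pair the weight $w_{uv}=(1-A_{uv}/(\theta p))/\rho$, and let $L=2\lceil\log n\rceil$. Let $B$ be the density of a sum of $L$ independent uniform variables on $[-\frac12,\frac12]$, and put $\Gamma(s)=\int_{s-1/2}^{s+1/2}B^3$.

We use $\lceil\log^2n\rceil$ disjoint *units*. Each has one anchor batch, three sequences of $L-1$ path batches, and $\lceil\log^2n\rceil$ final batches. Every triple of distinct anchors $a_1,a_2,a_3$ in a unit gives one rule, as follows.

- For $u$ in a final batch, consider the paths from $a_s$ to $u$ that visit the batches of the $s$-th sequence in order. Let $F_s(u)$ be $\lambda$ times the average, over these paths, of the product of the weights. It is computed by matrix multiplication.
- Let $Q(v)$ be the median, over the final batches, of $\frac1m\sum_uw_{vu}F_1(u)F_2(u)F_3(u)$.
- Accept $v$ if $Q(v)\ge\Gamma(1/4)$.

**Algorithm 2.**

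1. For each rule, compute the set it accepts in $V^*$.
2. Keep each ordered pair $(S,S')$ of such sets whose sizes lie in $(1\pm\kappa)\lambda N/2$ and for which $\sum_{u\in S,v\in S'}A_{uv}\le\kappa p\lambda^2N^2$.
3. Assemble the kept pairs by Lemma 10.

### 5.2 Main result

**Theorem 2.** *Let $q=\infty$ and $\theta\in[1/2,1]$. There is a constant $C_0$ such that the following hold.*

*(i) If $d\le\sqrt{np}/\log^{C_0}n$, then Algorithm 2 with star rules runs in polynomial time and is consistent.*

*(ii) If $d\le np/\log^{C_0}n$, then Algorithm 2 with exhaustive rules runs in time $\exp(\tilde O(1/p))$ and is consistent.*

Up to logarithms, part (i) reaches the spectral threshold of [2], and part (ii) reaches the statistical limit of Theorem 3.

### 5.3 Proof of Theorem 2

The theorem follows by applying Lemmas 7, 9 and 10 in turn, with $C_0$ chosen after $C_1$. The proofs are in Appendix C. Fix a regular grid in $\mathbb T$, invariant under $c\mapsto c+\frac12$, with mesh between $\eta\lambda/2$ and $\eta\lambda$. We first show that every slab is listed.

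**Lemma 7.** *In both cases, w.o.p., for every $\ell$ and every grid point $c$, some rule has a profile $f$ with $\|f-\mathbf 1_{I(\ell,c)}\|_1\le3\eta\lambda$.*

Next, opposite slabs are essentially the only sets of their size with so few edges between them.

**Lemma 8.** *Let $f,g:\mathbb T^d\to[0,1]$ have integrals in $(1\pm2\kappa)\lambda/2$, and suppose that $\langle f,W*g\rangle\le8\kappa p\lambda^2$. Then, for some $(\ell,c)$,*
$$\|f-\mathbf 1_{I(\ell,c)}\|_1+\|g-\mathbf 1_{I(\ell,c+1/2)}\|_1\le C\zeta^2\lambda .$$

Say that $(S,S')$ has *label* $(\ell,c)$ if $S$ and $S'$ differ from $I(\ell,c)$ and $I(\ell,c+\frac12)$ in at most $C\zeta^2\lambda N$ vertices of $V^*$. Lemma 8 shows that the test in Step 2 is sound.

**Lemma 9.** *W.o.p., every kept pair has a label, and every $(\ell,c)$ with $c$ in the grid is a label of a kept pair.*

For use in Section 6, let $N_{ij}$ count the coordinates $\ell$ with $|x_{i\ell}-x_{j\ell}|\le\lambda/2$.

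**Lemma 10.** *From a family of pairs as in Lemma 9, one can compute a consistent embedding in time polynomial in $n$ and the size of the family. With probability $1-o(1)$, it also reproduces $N_{ij}$ exactly for all but $o(n^2)$ pairs.*

## 6 Lower bounds

**Theorem 3.** *(i) Let $q\in[1,\infty]$. If $d/(np\log(1/p))\to\infty$, then every estimator has $\mathrm{Err}\ge1/4-o(1)$ with probability $1-o(1)$.*

*(ii) Let $q=\infty$ and $\theta=1/2$, and fix $\gamma>0$. If $d\ge n^\gamma\sqrt{np}$, then every polynomial $f(A)$ of degree $D\le(\log n)^{2-\gamma}$ satisfies*
$$|\mathrm{Cov}(f,N_{12})|\le n^{-\Omega(1)}\sqrt{\mathbb Ef^2\cdot\mathrm{Var}\,N_{12}} .$$

The proof is in Appendix D. Between $\sqrt{np}$ and $np$, exhaustive search computes almost every $N_{ij}$ exactly, while low-degree polynomials are almost uncorrelated with it. This is evidence of computational hardness. It is not a lower bound against all polynomial-time algorithms.

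## 7 Conclusion and future directions

We have given efficient torus embeddings for every $L_q$ metric in polynomially large dimension. For $p\le n^{-1/2}$, finite $q$ has no polynomial gap between the statistical and the efficient thresholds. For $q=\infty$, the statistical threshold is $np$ and the low-degree barrier is $\sqrt{np}$. Two questions remain.

**Dense graphs.** For finite $q$ and $\sqrt n\ll d\ll np$, we obtain only constant correlation. We do not know how far efficient consistent embedding extends into this range.

**Hardness without deletions.** Theorem 3(ii) uses the independent edge deletions. It would be interesting to prove it for $\theta=1$.

## Appendix A. Perturbation and concentration inequalities

**Davis–Kahan [6].** Suppose that a self-adjoint operator has a gap of constant size after its first $r$ eigenvalues, and is perturbed by $\delta=o(1)$ in norm. Then the two leading $r$-dimensional eigenspaces have projectors, and suitable orthonormal bases, that differ by $O(\delta)$ in operator norm.

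**Bernstein [14, 17].** Let $X$ be a random operator with $\|X\|_{HS}\le n^{O(1)}$. Suppose that $\|X\|\le R$ w.o.p. and $\|\mathbb EXX^*\|,\|\mathbb EX^*X\|\le v$, where $R,v\ge1$. Then the mean of $m\le n$ independent copies is w.o.p. within $\tilde O(\sqrt{v/m}+R/m)$ of $\mathbb EX$. This is the intrinsic-dimension form of the inequality, applied after truncation at $R$.

**Gaussian series [17].** For symmetric $r\times r$ matrices $M_a$ and independent standard Gaussians $g_a$, we have $\mathbb E\|\sum g_aM_a\|\le(2\|\sum M_a^2\|\log2r)^{1/2}$.

**Suen–Janson [10, Theorem 10].** Let the indicators $I_a$ have dependency graph $\sim$. Put $\nu=\sum_a\mathbb EI_a$, $\Delta=\sum_{a\sim b}\mathbb EI_aI_b$ and $\delta=\max_a\sum_{b\sim a}\mathbb EI_b$. Then
$$\mathbb P\Big(\sum_aI_a\le\nu/2\Big)\le\exp\big(-c\min\{\nu^2/\Delta,\ \nu,\ \nu/\delta\}\big).$$

**Entropy.** For a density $f=1+u$, we have $\mathrm{Ent}f=\int f\log f=\int\Phi(u)$, where
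$$\Phi(u)=(1+u)\log(1+u)-u\ge c\min\{u^2,|u|\}.$$
The entropies of the coordinate marginals of $f$ sum to at most $\mathrm{Ent}f$.

## Appendix B. Proofs from Section 4

### B.1 Proof of Lemma 1

Write $W(t)=\mathbf 1\{\sum_\ell Y_\ell\le\tau\}$, where $Y_\ell=|t_\ell|^q$. Since $1/n\le p\le1/2$, Hoeffding's inequality and the central limit theorem give
$$-C\sqrt{d\log n}\le\tau-d\,\mathbb EY\le o(\sqrt d).$$
Tilt the law of $Y$ by $e^{-\beta Y}$ so that its mean is $\tau/d$. Then $-o(d^{-1/2})\le\beta\le C\sqrt{\log n/d}$. Put $Z=e^{\beta\tau}(\mathbb Ee^{-\beta Y})^d$.

The tilted density is proportional to $y^{1/q-1}e^{-\beta y}$ on $(0,2^{-q})$. Its characteristic function is therefore bounded in modulus by $(1+c\xi^2)^{-1/(2q)}$, uniformly for $|\beta|\le1$. Dominated convergence in the inversion formula gives the local limit theorem. Undoing the tilt, the densities of the sums of $d-1$ and of $d$ copies of $Y$ both equal
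$$(1+o(1))\,b\quad\text{on }|u-\tau|\le\sqrt d/\log n,\qquad\text{where } b=Z/\sqrt{2\pi d\,\mathrm{Var}Y}.$$
In particular, $p\ge cZ/\log n$.

If $\beta\ge0$, then $W\le e^{\beta(\tau-\sum Y_\ell)}=Z\prod_\ell\omega(t_\ell)$ with $\omega\propto e^{-\beta|t|^q}$, and hence $p\le Z$. If $\beta<0$, then $p=1/2-o(1)$ and $Z\ge1-o(1)$, and we take $\omega=1$. This proves the last claim, and also $b\gtrsim p/\sqrt d$.

Integrating $\mathbb E[W\mid t_1]$ against $\cos2\pi jt_1$ by parts gives, uniformly in $j\ge1$,
$$\widehat W(je_1)=b\Big(c_j+\frac{o(1)}j\Big),\qquad c_j=\frac q{\pi j}\int_0^{1/2}t^{q-1}\sin(2\pi jt)\,dt .$$
For $j\ge2$ we have $|\sin jx|<j\sin x$ on $(0,\pi)$, so $|c_j|<c_1$. Also $|c_j|\le C/j$. The claims on order one follow.

Now let $k$ be supported on the first $s\ge2$ coordinates, so that $\widehat W(k)=\mathbb E[W\prod_{\ell\le s}\cos2\pi k_\ell t_\ell]$. Suppose that $s\le d/2$. By symmetry, we may replace the first two cosines by their averages over two disjoint blocks of $\lfloor d/4\rfloor$ coordinates outside $\{3,\dots,s\}$. Both averages are $\tilde O(d^{-1/2})$ w.o.p., so $|\widehat W(k)|\lesssim p/d$. If $s>d/2$, the $2^s$ sign changes of $k$ share one coefficient, and Parseval gives $|\widehat W(k)|\le2^{-d/4}$. ∎

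### B.2 Proof of Lemma 2

By Lemma 1 or (2), $W\lesssim p\,\omega^{\otimes d}$ for a density $\omega\le1+\alpha$, where $0<\alpha\le n^{-\Omega(1)}$. Write $\omega=1+\alpha-\alpha\omega'$, so that $\omega'$ is a density.

For $u,v\ge-1$ we have $-uv\le C(\Phi(u)+\Phi(v))$. Hence densities $f=1+u$ and $g=1+v$ on $\mathbb T$ satisfy
$$\langle f,\omega*g\rangle=1-\alpha\langle u,\omega'*v\rangle\le e^{C\alpha(\mathrm{Ent}f+\mathrm{Ent}g)}\le\|f\|_r\|g\|_r .$$
Here $1-1/r=1/r'=C\alpha$, and the last step is Jensen's inequality. Convolution with $\omega$ is thus a contraction from $L^r$ to $L^{r'}$. Since $r\le r'$, Minkowski's inequality extends this to $\omega^{\otimes d}$.

For $f$ as in the lemma, $\|f\|_r\le\|f\|_1^{1/r}\|f\|_\infty^{1/r'}\le2(\int f+n^{-10})$. By Markov's inequality, $\omega^{\otimes d}*f$ exceeds $2\|f\|_r$ on a set of measure at most $2^{-r'}$. ∎

### B.3 Proof of Lemma 3

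The operator $aa^*$ on $L^2$ is the mean over $u\in V_1$ of $h(\cdot-x_u)\otimes h(\cdot-x_u)/\mu^2$. These terms have expectation $T^2/\mu^2$ and norm at most $p/\mu^2\lesssim d/p$. Bernstein's inequality gives $\|aa^*-T^2/\mu^2\|\lesssim\varepsilon_0$.

By the Chernoff bound, w.o.p. $|a(y)|^2\lesssim d/p$ outside a negligible set of $y$. A second application of Bernstein shows that the matrix in Step 1 is within $\tilde O(\varepsilon_0)$ of $a^*a$.

By Lemma 1, the top $2d$ singular values of $a$ are $1\pm\tilde O(\varepsilon_0)$, and a constant gap follows them. By Davis–Kahan, the corresponding left and right singular spaces are within $\tilde O(\varepsilon_0)$ of the spans of $\phi$ and $U$. This proves the claim before truncation.

Since $|\phi|=\sqrt{2d}$, Markov's inequality shows that truncation affects a set $E$ of measure $\tilde O(\varepsilon_0^2)$. The marginals of $\phi$ are sub-Gaussian, so $\|\phi\mathbf 1_E\|\lesssim\varepsilon_0$. ∎

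### B.4 Proof of Lemma 4

Condition on $V_1$ and $V_2$. Split $T\psi_0/\mu$ into its order-one part $\chi$ and the rest $\chi^\perp$, and write
$$\psi=\chi+\chi^\perp+\xi,\qquad\psi'=\chi+\chi^\perp+\xi' .$$
The sampling errors $\xi$ and $\xi'$ are independent. Lemmas 1 and 3 give $\|\chi^\perp\|\lesssim\varepsilon/\sqrt d$.

**1. The order-one part.** Let $E(y)$ list the functions $\sqrt2\cos2\pi jy_\ell$ and $\sqrt2\sin2\pi jy_\ell$ for $j\ge1$, each multiplied by $\widehat W(je_1)/\mu$. By Lemma 1, $E$ consists of $d$ independent centered blocks of bounded length. We have $\phi=L_0E$ and $\chi=L_1E$, where $\|L_0\|=1$ and $\|L_1-L_0\|\lesssim\varepsilon$. Consequently $|\chi|\le C\sqrt d$, and $\chi$ has sub-Gaussian marginals.

Expanding over blocks gives $\mathrm{Var}(E^\top HE)\le C\|H\|_F^2$ for every $H$. Thus
$$\mathrm{Var}(\chi^\top M\chi-\phi^\top M\phi)\lesssim\varepsilon^2\|M\|_F^2. \tag{3}$$

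**2. A bound for products with the sampling error.** Let $F(y,z)\in\mathbb R^{2d}$ be polynomially bounded, where $z$ is an auxiliary random variable. Suppose that $\sup_y\mathbb E_z|F|^2\lesssim d$. For independent uniform $x,y$, define
$$b(F)=\frac1p\sup_{\|M\|_F=1}\mathbb E\big[h(y-x)^2(\psi_0(x)^\top MF(y,z))^2\big].$$
We claim that, if $F$ does not depend on $V_3$, then w.o.p.
$$b(F)\lesssim1\quad\Longrightarrow\quad\|\xi\otimes F\|\lesssim\varepsilon. \tag{4}$$
The same holds for $\xi'$ and $V_4$.

Indeed, $\xi\otimes F$ is the centered mean, over the positions $x$ in $V_3$, of the operators
$$X:M\mapsto h(y-x)\,\psi_0(x)^\top MF(y,z)/\mu .$$
We have $\|X\|^2\lesssim d^2p/\mu^2\lesssim d^3/p$ and $\|\mathbb EX^*X\|=b(F)p/\mu^2\lesssim d/p$. For $g$ of unit norm in $L^2(y,z)$, the identity $\|T\|=\mu$ and Cauchy–Schwarz give
$$\mathbb E\|X^*g\|_F^2\le\frac{9d}{\mu^2}\int|T(\mathbb E_z[Fg])|^2\le9d\int|\mathbb E_z[Fg]|^2\lesssim d^2 .$$
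Bernstein's inequality now gives (4).

**3. Four applications of (4).**

- A constant unit vector $F$ gives $\|\xi\|,\|\xi'\|\lesssim\varepsilon$. Hence $\|\psi-\phi\|,\|\psi'-\phi\|\lesssim\varepsilon$.
- For $F=\chi$, sub-Gaussianity gives $\int h(y-x)^2\langle v,\chi(y)\rangle^2dy\lesssim p|v|^2$ for all $x$ and $v$. Also $\mathbb E|M^\top\psi_0|^2\le2\|M\|_F^2$. So $b(\chi)\lesssim1$ and $\|\xi'\otimes\chi\|\lesssim\varepsilon$.
- Take $F=h(y-z)\psi_0(z)/\sqrt p$, with $z$ uniform. Since $h^2\le W+p^2$, Lemma 2 gives $h^2*h^2\lesssim p^2$ outside a negligible set. So $b(F)\lesssim1$, and therefore $b(\xi')=\|\xi'\otimes F\|^2\lesssim\varepsilon^2$.
- Lemma 2 applied to $|\chi^\perp|^2$, whose integral is $\tilde O(\varepsilon^2)$, gives $b(\chi^\perp)\lesssim1$. As $\sqrt b$ is a seminorm, $b(\psi')\lesssim1$. Hence $\|\xi\otimes\psi'\mathbf 1\{|\psi'|\le3\sqrt d\}\|\lesssim\varepsilon$.

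**4. Conclusion.** Let $\mathcal G$ be the set of retained positions. By Markov's inequality, its complement has measure $\tilde O(\varepsilon^2)$. The Chernoff bound then gives the claim on the retained fraction. Write
$$\psi\otimes\psi'-\chi\otimes\chi=(\xi+\chi^\perp)\otimes\psi'+\chi\otimes(\xi'+\chi^\perp).$$
Restricted to $\mathcal G$, this has norm $\tilde O(\varepsilon)$. The terms with $\xi$ and $\xi'$ were bounded above, and for the others we use $\|\chi^\perp\otimes F\|\le\|\chi^\perp\|\sup|F|$.

Let $\|M\|_F=1$. By (3), the standard deviations of $\psi^\top M\psi'$ and $\phi^\top M\phi$, conditional on $\mathcal G$, differ by $\tilde O(\varepsilon)$. Applying Burkholder's inequality twice over the independent blocks shows that $\phi^\top M\phi-\operatorname{tr}M$ has bounded fourth moment. Conditioning on $\mathcal G$ therefore changes its variance by $\tilde O(\varepsilon)$.

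Finally, at least $n/2$ vertices are retained, and their vectors $\psi\otimes\psi'$ are i.i.d. with length at most $9d$. By Bernstein, their empirical covariance has error $\tilde O(d/\sqrt n)\lesssim\varepsilon$. ∎

### B.5 Proof of Lemma 5

Let $M_1,\dots,M_d$ be an orthonormal basis of the range of $\widehat\Pi$. Let $R$ project onto the eigenvectors of $V=\sum M_\ell^2$ with eigenvalue at most $2$. Repeat the following trial $n^C$ times.

- Compute the top unit eigenvector $v$ of $\sum g_\ell RM_\ell R$, with fresh standard Gaussians $g_\ell$.
- If $\|\widehat\Pi(vv^\top)\|_F^2\ge0.45$, output the leading two-dimensional eigenspace of $\widehat\Pi(vv^\top)$, unless its projector is within $1/2$ of an earlier output.

*Every output is correct.* We have $\Pi(vv^\top)=\frac12\sum|P_\ell v|^2P_\ell$, whose squared norm is $\frac12\sum|P_\ell v|^4$. So any $v$ that passes the test has $|P_\ell v|^2\ge0.89$ for some $\ell$. Then $\Pi(vv^\top)$ has a constant gap after two eigenvalues, and Davis–Kahan puts the output within $C\delta$ of plane $\ell$.

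*Most planes are found.* The law of the procedure does not depend on the basis. We may thus assume that $M_\ell=P_\ell/\sqrt2+E_\ell$ with $\|E_\ell\|_F\le C\delta$. Then $V\preceq I+2\sum E_\ell^2$, and taking the trace against $I-R$ gives $\operatorname{tr}(I-R)\le C\delta^2d$. Hence all but $C\delta d$ indices satisfy $\|(I-R)P_\ell\|^2\le\delta$, and for these $RM_\ell R=P_\ell/\sqrt2+o(1)$.

Fix such an $\ell$. Since $\sum_{\ell'}(RM_{\ell'}R)^2\preceq RVR\preceq2I$, the sum of the terms with $\ell'\ne\ell$ has norm at most $C\sqrt{\log d}$ with probability at least $1/2$. Independently, $g_\ell$ exceeds $1000$ times this bound with probability $d^{-O(1)}$. In that case $|P_\ell v|^2\ge0.99$, and $v$ passes the test. ∎

### B.6 Proof of Lemma 6

Let $\nu_{i\ell}$ be probability measures on the grid of mesh $n^{-3}$ in $\mathbb T$. Let $\Psi_j(\nu)$ be the $n\times d$ matrix with entries $\int e^{2\pi\iota jt}d\nu_{i\ell}$. Solve, to accuracy $n^{-3}$, the convex program
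$$\text{minimize}\quad\frac1{nd}\sum_{i,\ell}\int|t-\hat x_{i\ell}|\,d\nu_{i\ell}\qquad\text{subject to}\quad\|\Psi_j(\nu)\|\le3\sqrt n\quad(1\le j\le n).$$
Output independent samples $\tilde x_{i\ell}\sim\nu_{i\ell}$.

Let $x'$ be the isometric image of $x$ closest to $\hat x$, and put $e=\mathrm{Err}(\hat x)+1/n$. Up to phases, the columns of $\Psi_j(x')$ are distinct columns of $[\Psi_j(x),\overline{\Psi_j(x)}]$. This matrix has norm at most $2\sqrt n$ w.o.p., by Bernstein. So $x'$ rounded to the grid is feasible, and the average of $\int|t-x'_{i\ell}|\,d\nu_{i\ell}$ is at most $3e$. It follows that
$$\|\Psi_j(\nu)-\Psi_j(x')\|_F^2\le Cj\,nde .$$

The derivative of $|t|^q$ has bounded variation on $\mathbb T$, so the Fourier coefficients $a_j$ of $|t|^q$ are $O(j^{-2})$. Off the diagonal, the matrix of the values $\mathbb E\|\tilde x_i-\tilde x_{i'}\|_q^q$ equals $\sum_ja_j\Psi_j(\nu)\Psi_j(\nu)^*$. Its Frobenius distance from the true matrix is at most
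$$C\sum_{j=1}^nj^{-2}\sqrt n\sqrt{j\,nde}+Cd\le Cn\sqrt{de}+Cd ,$$
where $Cd$ accounts for the frequencies $|j|>n$.

Since $|t|^q$ is Lipschitz, the variances of the entries sum to at most $Cn^2de$. The mean squared error of the $q$-th powers of the distances is thus $o(d)$. These powers are of order $d$ w.o.p., so Markov's inequality gives both requirements of Definition 1. ∎

## Appendix C. Proofs from Section 5

### C.1 Proof of Lemma 7

There are polynomially many pairs $(\ell,c)$, so we may fix one.

**Exhaustive rules.** W.o.p. the batch has at least $t=\lceil\log^2n/(p\eta)\rceil$ vertices in $I(\ell,c+\frac12)$. Take the first $t$ of them, which are independent and uniform in this slab. The resulting rule accepts almost every point of $I(\ell,c)$. A point with $|y_\ell-c|\ge\lambda/4+\eta\lambda$ is adjacent to each chosen vertex independently with probability at least $p\eta$, so it is accepted with negligible probability. Markov's inequality gives the claim.

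**Star rules.** Let $\epsilon=\log^{-C_2}n$, where $C_2$ is chosen after $C_1$ and before $C_0$. W.o.p., each anchor batch has three vertices whose $\ell$-th coordinates are within $\epsilon\lambda$ of $c+\frac12$. Take the first three, and condition on these coordinates. Their other coordinates remain uniform. The units are independent, so it suffices to show that each succeeds with probability at least $1/2$.

**1. Paths.** Let $K_1=(1-W/p)/\rho$ be the conditional mean of a weight, and let $K_j$ be its $j$-fold convolution. By (2),
$$K_j(t)=(-\rho)^{-j}\Big[\prod_{i=1}^d\big(1+(-\rho)^j(U^{*j}(t_i)-1)\big)-1\Big].$$
In particular, up to a negligible term,
$$\lambda K_L(t)=\sum_{i=1}^db(t_i),\qquad b(t)=B(t/\lambda)-\lambda .$$
Here $\int b=0$, $\int b^2\le\lambda$ and $|\hat b|\le\lambda$.

For $J\ge0$, let $\|J\|_*=\sup_s\mathbb E[J(t)\mid t_\ell=s]$. This norm is submultiplicative under convolution. Put $J_j=K_j^2$ for $j\ge2$, and $J_1=\mathbb E[w^2\mid t]\le(1+2W/p^2)/\rho^2$. The product formula and the bound $U^{*j}\le1/\lambda$ give
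$$\|J_1\|_*\le\frac C{p\lambda^2},\qquad\|J_j\|_*\le\frac1{\lambda^2}+\frac{Cd}\lambda\lesssim\frac1{\lambda^2}\quad(j\ge2).$$
For large $C_0$, all these bounds are at most $\epsilon m/L$.

Classify pairs of paths by the batches in which they share a vertex. Pairs that share none contribute at most the squared mean. Therefore
$$\mathrm{Var}\big(F_s(u)\mid x_u-x_{a_s}=t\big)\le\lambda^2\sum_{r\ge2}\ \sum_{j_1+\dots+j_r=L}m^{1-r}(J_{j_1}*\dots*J_{j_r})(t).$$
There are at most $L^{r-1}$ compositions with $r$ parts. Those with a part $j\ge2$ contribute $\tilde O(1)\,\epsilon^{r-1}$ in the norm $\|\cdot\|_*$. The remaining one contributes at most $m\epsilon^L$. The variance thus has $\|\cdot\|_*$-norm $\tilde O(\epsilon)$.

Let $\bar F_s(y)$ be the value of $F_s(u)$ at $x_u=y$, averaged over the deletions of edges at $u$. Write
$$\bar F_s=G_s+\xi_s,\qquad G_s(y)=\sum_ib_{si},\qquad b_{si}=b(y_i-x_{a_si}).$$
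For every $y$, we have shown that $\mathbb E\xi_s(y)^2\lesssim\epsilon$, $\mathbb EG_s(y)^2\lesssim1$ and $\mathbb E[F_s(u)^2\mid x_u=y]\lesssim1$.

**2. Error terms.** Let $Z_s\in\{G_s,\xi_s\}$ and $\sigma_s^2=\sup_y\mathbb EZ_s(y)^2$. We claim that
$$\mathbb E\|K_1*(Z_1Z_2Z_3)\|_2^2\le C(1/d+\rho^2)\,\sigma_1^2\sigma_2^2\sigma_3^2. \tag{5}$$
By (2), convolution with $K_1$ kills constants, has norm at most $1$ on order one, and has norm at most $\rho$ on higher orders. So it suffices to bound the order-one part of the product.

The $Z_s$ are independent and have integral zero. As a function of $y-x_{a_s}$, each is independent of $x_{a_s}$, and its law is invariant under signed permutations of the coordinates. Write $Z_s=z_s(y_\ell)+Z_s^\circ$, where $z_s$ is the average over the other coordinates. By symmetry and Bessel's inequality, $\mathbb E\|z_s\|_2^2\le\sigma_s^2/d$. Every term of the expanded product that contains some $z_s$ therefore has expected squared norm at most $\sigma_1^2\sigma_2^2\sigma_3^2/d$.

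For fixed $y_\ell$, the $Z^\circ_s$ are independent stationary fields on $\mathbb T^{d-1}$. The spectral measure of their product is the convolution of their spectral measures. It remains to check the following fact. Let $k_1,k_2,k_3\in\mathbb Z^{d-1}\setminus\{0\}$ be independent, each uniform on an orbit of signed permutations. Then their sum has order at most one with probability $O(1/d)$.

The vector $v=k_2+k_3$ vanishes with probability $O(1/d)$, so fix $v\ne0$.

- If $k_1$ has order one, then $v$ must have order at most two, and its support must contain that of $k_1$. This has probability $O(1/d)$.
- Otherwise, the orbit of $k_1$ has at least $cd^2$ elements. At most $2d$ of them agree with $-v$ outside a single coordinate.

This proves (5). The seven products containing some $\xi_s$ thus contribute $\tilde O(\epsilon\lambda)$.

**3. The main term.** Up to a constant, the order-one part of $G_1G_2G_3$ in coordinate $i$ is
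$$b_{1i}b_{2i}b_{3i}+\sum_{\rm cyclic}b_{1i}\sum_{i'\ne i}\langle b_{2i'},b_{3i'}\rangle .$$
Over all $i\ne\ell$, the first term has total expected squared norm at most $d\lambda^3\lesssim\lambda^2$. For $i'\ne\ell$, the inner products are independent and centered, with variance at most $\lambda^3$. The one with $i'=\ell$ is at most $\lambda$ in absolute value. So the second term contributes at most $Cd\lambda(\lambda^2+d\lambda^3)\lesssim\lambda^2$. Higher orders contribute $\tilde O(\rho^2)$ after convolution with $K_1$.

The function $B$ is bounded by $1$, is $1$-Lipschitz, and has support of length $L$. Hence $b_{1\ell}b_{2\ell}b_{3\ell}$ is within squared distance $\tilde O(\epsilon\lambda)$ of $B((y_\ell-c-\frac12)/\lambda)^3$. On order one, $K_1$ acts as convolution with $U$. Altogether,
$$\mathbb E\big\|K_1*(\bar F_1\bar F_2\bar F_3)-\Gamma((y_\ell-c)/\lambda)\big\|_2^2\lesssim\epsilon\lambda. \tag{6}$$

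**4. Thresholding.** Condition on the anchors and the path batches. Let $H(y)$ be the conditional second moment of $F_1F_2F_3$ at $x_u=y$. By Markov's inequality, with probability at least $3/4$ we have $\int H\lesssim1$ and the bound (6) holds without the expectation. Assume both.

Given $x_v=y$, the scores from the final batches are independent. They have mean $K_1*(\bar F_1\bar F_2\bar F_3)(y)$ and variance at most $(J_1*H)(y)/m$. By Lemma 2, this variance is $\tilde O(\epsilon)$ outside a negligible set of $y$. The median is then w.o.p. within $\tilde O(\sqrt\epsilon)$ of the mean. By (6),
$$|Q(v)-\Gamma((x_{v\ell}-c)/\lambda)|\lesssim\epsilon^{1/4}$$
except with probability $\tilde O(\sqrt\epsilon\lambda)$.

The function $\Gamma$ is even and nonincreasing in $|s|$. For $s\in[\frac18,\frac38]$, Fourier inversion gives
$$B(\tfrac12-s)-B(\tfrac12+s)=\frac1\pi\int\Big(\frac{\sin(z/2)}{z/2}\Big)^L\sin\frac z2\,\sin(sz)\,dz\ge cL^{-3/2}.$$
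Indeed, the integrand is nonnegative on $|z|\le2\pi$, the range $|z|\le L^{-1/2}$ supplies the bound, and the tail is $O(\pi^{-L})$. Thus $-\Gamma'(s)\ge cL^{-9/2}$ on this interval.

A vertex is therefore misclassified with probability $\tilde O(\epsilon^{1/4}\lambda)$. For large $C_2$, Markov's inequality over the final batches completes the proof. ∎

### C.2 Proof of Lemma 8

Normalize $f$ and $g$ to densities $\tilde f,\tilde g\le3/\lambda$, with coordinate marginals $1+u_\ell$ and $1+v_\ell$. By (2), orders two and higher contribute at most $3\rho^2/\lambda\le\kappa$ to $\langle\tilde f,W*\tilde g\rangle/p$. Hence
$$\rho\sum_\ell\langle u_\ell,U*v_\ell\rangle\ge1-C\kappa. \tag{7}$$

**One coordinate dominates.** Let $H=\kappa^2/\lambda$. Split $u_\ell$ into $u_\ell^{\rm hi}=u_\ell\mathbf 1\{u_\ell>H\}$ and the remainder $u_\ell^{\rm lo}$, and split $v_\ell$ likewise. Put $\alpha_\ell=\int u_\ell^{\rm hi}$ and $\beta_\ell=\int v_\ell^{\rm hi}$. Since $\sum_\ell\int\Phi(u_\ell)\le\log(3/\lambda)$, we have
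$$\sum_\ell\|u_\ell^{\rm lo}\|_2^2\le CH\log n,\qquad\sum_\ell\alpha_\ell\le C\log n .$$
The same bounds hold for $v_\ell$. So the terms of (7) with a low part total at most $C\rho H\log n\le C\kappa$. Since $U\le1/\lambda$, it follows that $\sum\alpha_\ell\beta_\ell\ge1-C\kappa$.

Let $R(y)$ count the indices with $u_\ell(y_\ell)>H$. Using $R\le1+\binom R2$, we get
$$\sum_\ell\alpha_\ell\le\int\tilde fR\le1+\frac3\lambda\Big(\sum_\ell\frac{\alpha_\ell}H\Big)^2\le1+\kappa .$$
Likewise $\sum\beta_\ell\le1+\kappa$. Some $\ell$ therefore has $\beta_\ell\ge1-C\kappa$, and all other indices together contribute at most $C\kappa$ to (7).

**The two marginals fill opposite arcs.** Let $s$ and $s'+\frac12$ be independent, with densities $1+u_\ell$ and $1+v_\ell$. We have shown that $|s-s'|\le\lambda/2$ with probability at least $1-C\kappa$. In particular, $s$ lies in some fixed arc of length $\lambda$ with that probability. Cut the circle opposite this arc, and regard $s,s'$ as real numbers.

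Let $a<b$ be the quantiles of $s$ of orders $\gamma$ and $1-\gamma$, where $\gamma$ is a large constant multiple of $\sqrt\kappa=\zeta^2$. Define $a'<b'$ likewise for $s'$. Independence forces $b-a'\le\lambda/2$ and $b'-a\le\lambda/2$. Both densities are at most $(1+C\kappa)2/\lambda$, so $b-a$ and $b'-a'$ are at least $(1-C\gamma)\lambda/2$.

The two intervals thus agree, up to $C\gamma\lambda$, with one interval of length $\lambda/2$. All but a $C\gamma$ fraction of the mass of $f$, and of $g$, lies in the corresponding slab. Since $f,g\le1$, the claim follows. ∎

### C.3 Proof of Lemma 9

Condition on the batches. The vertices of $V^*$, together with their edges to the batches, are then i.i.d.

**Every kept pair has a label.** Fix two rules with profiles $f,g$. If either integral is outside $(1\pm2\kappa)\lambda/2$, the size test passes with probability at most $2e^{-c\kappa^2\lambda N}$.

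Suppose instead that both integrals are in range, but $\langle f,W*g\rangle>8\kappa p\lambda^2$. Apply Suen–Janson to the indicators of $\{u\in S,\ v\in S',\ A_{uv}=1\}$, where two are adjacent if they share a vertex. We have $\nu\ge3\kappa p\lambda^2N^2$ and $\nu/\delta\ge cN$. By (2),
$$\int f\,(W*g)^2\le2p^2\lambda^3+2p^2\rho^2\lambda\le Cp^2\lambda^3,$$
and the same holds with $f$ and $g$ exchanged. So $\Delta\le\nu+CN^3p^2\lambda^3$, and the edge test passes with probability at most $e^{-c\kappa^2\lambda N}$.

In the remaining case, Lemma 8 supplies $(\ell,c)$. By the Chernoff bound, it is a label except with probability $2e^{-c\kappa^2\lambda N}$. There are at most $\exp(C\log^3n/(p\eta))$ pairs of rules, so a union bound applies when $C_0$ is large.

**Every grid label occurs.** Take the rules of Lemma 7 for $(\ell,c)$ and $(\ell,c+\frac12)$. W.o.p. they misclassify at most $C\eta\lambda N$ vertices and pass the size test. Every edge between $S$ and $S'$ has a misclassified endpoint. By Lemma 2 and the Chernoff bound, each vertex of $V^*$ has $\tilde O(p\lambda N)$ neighbors in $S\cup S'$. The edge count is therefore $\tilde O(\eta p\lambda^2N^2)$, and the pair is kept when $C_1$ is large. ∎

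### C.4 Proof of Lemma 10

By the Chernoff bound, the following hold w.o.p.

- In every coordinate, each arc $J$ of length at most $\lambda$ contains $N|J|\pm\zeta^2\lambda N$ vertices of $V^*$.
- Slabs in different coordinates share at most $\zeta^2\lambda N$ vertices.
- In every coordinate, each arc of length $(\log n)/d$ contains at most $2n(\log n)/d$ vertices.

For kept pairs $P=(S,S')$ and $\tilde P=(\tilde S,\tilde S')$, let $D(P,\tilde P)=\lambda/2-|S\cap\tilde S|/N$. Up to $C\zeta^2\lambda$, this equals $\min\{|c-\tilde c|,\lambda/2\}$ if their labels share a coordinate, and $\lambda/2$ otherwise.

**Building one circle.** Start from any pair $P_0$. Choose $P_{t+1}$ with $D(P_{t+1},P_t)=\zeta\lambda\pm C\zeta^2\lambda$ and, for $t\ge1$, with $D(P_{t+1},P_{t-1})>\zeta\lambda$. Such a pair exists by Lemma 9. The labels stay in one coordinate $\ell$, and their centers $c_t$ advance in one direction by steps $\zeta\lambda(1\pm C\zeta)$. After a reflection, we may assume that they increase.

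Stop at the first $M$ for which $P_M$ has $D$-distance at most $\zeta\lambda$ from $(S_0',S_0)$. Then $c_M=c_0+\frac12\pm C\zeta\lambda$, and so $1/(2M)=\zeta\lambda(1\pm C\zeta)$.

For $0\le t<M$, let bin $t$ be $S_t\setminus S_{t+1}$, and let bin $M+t$ be $S'_t\setminus S'_{t+1}$. Their *ideal arcs* are $[c_t-\lambda/4,\,c_{t+1}-\lambda/4)$ and its antipode. These arcs tile the circle up to length $C\zeta\lambda$.

A vertex that lies in exactly one bin $t$ receives the coordinate $t/(2M)$. All other vertices, including those in the batches, are spread evenly over the $2M$ values. Each value receives at most $Cn/M$ vertices.

Now delete every pair within $D$-distance $\lambda/4$ of some $P_t$ or of its reversal. These are exactly the pairs of coordinate $\ell$. Repeat until all $d$ coordinates are built.

**Positions.** Call an entry $(i,\ell)$ *regular* if $i$ lies in exactly one bin and also in the ideal arc of that bin. Each of the $2M+2$ sets misclassifies at most $C\zeta^2\lambda N$ vertices. Counting the batches as well, each coordinate has at most $Cn/\log^2n$ irregular entries. After a translation, regular entries have error at most $C\zeta$. Hence $\mathrm{Err}=o(1)$.

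**Distances.** Put $r_\ell=|x_{i\ell}-x_{j\ell}-\frac12|$, so that $\|x_i-x_j\|_\infty=\frac12-\min_\ell r_\ell$. Define $\hat r_\ell$ likewise from $\hat x$. The ideal arcs of bins $t$ and $M+t$ are antipodal. So whenever both entries are regular,
$$|\hat r_\ell-r_\ell|\le C\zeta(r_\ell+\lambda). \tag{8}$$

Let $R=(\log n)/d$. With probability $1-o(1)$, all but $o(n^2)$ pairs have $\min_\ell r_\ell\le R$. The number of pairs having an irregular entry in a coordinate with $\min\{r_\ell,\hat r_\ell\}\le2R$ is at most
$$d\cdot\frac{Cn}{\log^2n}\cdot CnR=o(n^2).$$
For every other pair, both minima are attained at regular entries. By (8), they differ by at most $C\zeta R=o(1/d)$.

The bound (8) and the count above also hold for $r_\ell=|x_{i\ell}-x_{j\ell}|$. The expected fraction of pairs for which some such $r_\ell$ lies within $C\zeta\lambda$ of $\lambda/2$ is $O(d\zeta\lambda)=o(1)$. This proves the claim on $N_{ij}$. ∎

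## Appendix D. Proofs from Section 6

### D.1 Proof of Theorem 3(i)

We use a counting argument in the spirit of [3, 13]. Condition on the internal randomness of the estimator. The edges are pairwise independent, so there are at most $n^2p$ of them with probability $1-o(1)$. On such graphs, the estimator has at most $\exp(Cn^2p\log(1/p))$ possible outputs. The isometries have a $1/n$-net of size at most $(2dn)^d$.

Fix an output and an isometry in the net. By Hoeffding's inequality, the average error is below $1/4-t$ with probability at most $e^{-8t^2nd}$. Under the hypothesis, the union bound succeeds for some $t=o(1)$. ∎

### D.2 Proof of Theorem 3(ii)

Fix $\ell$, and put $g=\mathbf 1\{|x_{1\ell}-x_{2\ell}|\le\lambda/2\}-\lambda$. Let $\mathcal E$ be the set of pairs that no other coordinate blocks. Let $X_e$ indicate that coordinate $\ell$ blocks $e$. Then $A_e=\mathbf 1\{e\in\mathcal E\}(1-X_e)\,\omega_e$, where the $\omega_e$ are independent fair bits.

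**1. A dual certificate.** For edge sets of size at most $D$, define
$$m(\alpha)=\mathbb E[g\mid X_e=0\text{ for all }e\in\alpha],\qquad u_\beta=\sum_{\alpha\subseteq\beta}(-1)^{|\beta\setminus\alpha|}m(\alpha).$$
Let $\mathcal U=\sum_{\beta\subseteq\mathcal E,\,|\beta|\le D}u_\beta\prod_{e\in\beta}(2\omega_e-1)$. Given $\mathcal E$, a monomial $A^\alpha$ with $\alpha\subseteq\mathcal E$ and $|\alpha|\le D$ satisfies
$$\mathbb E[\mathcal UA^\alpha]=2^{-|\alpha|}\,\mathbb P(X_e=0\text{ for all }e\in\alpha)\sum_{\beta\subseteq\alpha}u_\beta=\mathbb E[gA^\alpha].$$
Monomials with $\alpha\not\subseteq\mathcal E$ vanish. By Cauchy–Schwarz,
$$\mathbb E[fg]^2\le\mathbb Ef^2\cdot\sum_{|\beta|\le D}u_\beta^2\,\mathbb P(\beta\subseteq\mathcal E). \tag{9}$$

**2. The coefficients.** By translation invariance, $m(\alpha)=0$ unless $\alpha$ connects $1$ to $2$. Also, $m(\alpha)$ depends only on the component containing these two vertices. Hence $u_\beta=0$ unless $\beta$ is connected and contains both. Let $v$ be its number of vertices. If $v=2$, then $u_\beta=\lambda/(1-\lambda)-\lambda\le2\lambda^2$.

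In general, let $\mathrm{rk}(\alpha)$ be the number of edges in a spanning forest of $\alpha$. Both $\mathbb EX^\alpha$ and $|\mathbb E[gX^\alpha]|$ are at most $\lambda^{\mathrm{rk}(\alpha)}$. Choosing a spanning forest first shows that $\beta$ has at most $D^r2^{\min\{D,r^2\}}\le\Lambda^r$ subsets of rank $r$, where $\Lambda=D2^{\sqrt D}=n^{o(1)}$.

Write $m(\alpha)=\mathbb E[g\prod_{e\in\alpha}(1-X_e)]\big/\mathbb E\prod_{e\in\alpha}(1-X_e)$. Expand both products, and expand the reciprocal of the denominator as a geometric series. This gives an absolutely convergent sum over tuples $(\alpha_0,\dots,\alpha_j)$ of nonempty subsets of $\alpha$, with terms
$$\pm\,\mathbb E[gX^{\alpha_0}]\prod_{i=1}^j\mathbb EX^{\alpha_i}.$$
Only tuples with union $\beta$ survive in $u_\beta$, and their ranks sum to at least $v-1$. Since $\sum_{\emptyset\ne\alpha\subseteq\beta}(3\Lambda)^{-\mathrm{rk}(\alpha)}\le1/2$, we obtain $|u_\beta|\le(3\Lambda\lambda)^{v-1}$.

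**3. Summation.** A spanning tree gives $\mathbb P(\beta\subseteq\mathcal E)\le(2p)^{v-1}$. We have $v\le D+1$ and $\sqrt D\log D=o(\log n)$. So the number of relevant $\beta$ with $v$ vertices is at most
$$n^{v-2}\min\{2^{v^2},v^{2D}\}\le n^{v-2}v^{2v\sqrt D}\le n^{v-2}\big(n^{o(1)}\big)^{v-1}.$$
As $np\lambda^2\lesssim n^{-2\gamma}$, the sum in (9) is at most
$$4\lambda^4+\sum_{v\ge3}n^{v-2}\big(p\lambda^2n^{o(1)}\big)^{v-1}\le\lambda^2n^{-\Omega(1)} .$$
Summing over the $d$ coordinates gives $|\mathrm{Cov}(f,N_{12})|\le d\lambda\,n^{-\Omega(1)}\sqrt{\mathbb Ef^2}$. Since $\mathrm{Var}\,N_{12}=d\lambda(1-\lambda)$ and $d\lambda\le\log n$, the claim follows. ∎
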